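# Explicit Conditions and Complexity of Stationary State Estimation Over Multiple Markovian Packet Drop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar measurements of a linear plant are sent over $m$ independent two-state Markovian packet drop channels. We ask when the coupled algebraic Riccati equations of the optimal stationary estimator have a mean-square (MS) stabilizing solution. The known answer contains an MS detectability condition that amounts to $2^m$ linear matrix inequalities. For detectable plants with non-redundant sensors, meaning that the sensors observe independent parts of the unstable dynamics, we give an explicit necessary and sufficient condition. It consists of a spectral radius bound, two Stein equations and a positivity test for each channel, and rank tests on the unit circle. For every other detectable plant, we prove that no channel-by-channel test of MS detectability is exact. For general rational data, deciding existence is PSPACE-hard, even if the state matrix is a multiple of the identity. With positive definite process noise and a promised bound on the optimal cost, the problem is PSPACE-complete.

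## 1. Introduction

Packet drops can destabilize a remote estimator. For the time-varying Kalman filter, this effect has been analyzed under independent drops [1] and under Markovian drops [2], [3]. A jump estimator instead selects a precomputed gain according to the channel state [4]. Its design rests on the theory of Markov jump linear systems (MJLSs) [5].

Xu, Gu, Gupta and Tang [6] derived the optimal stationary jump estimator for $m$ channels. Their main theorem states that its coupled algebraic Riccati equations (CAREs) have an MS stabilizing solution exactly when the system is MS detectable and the noise excites every mode on the unit circle. MS detectability is left as a system of $2^m$ linear matrix inequalities (LMIs).

To avoid these LMIs, [6] splits the plant into single-sensor subsystems by Wonham's decomposition [7], which yields a sufficient condition. For a subsystem with state matrix $F$, failure rate $p$ and recovery rate $q$, it gives
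$$
\min\{q,1-p\}>1-\prod_j\max\{|\lambda_j(F)|,1\}^{-2}\ \ \text{(sufficient)},\qquad (1-q)\rho(F)^2<1\ \ \text{(necessary)},\tag{1}
$$
and closes the gap for scalar $F$. The related consensus results of [8] also give an exact closed form over Markovian channels only for scalar dynamics. For independent drops, the exact single-sensor threshold is known [9, Lemma 5.4].

This leaves three questions: what the exact condition is, when it decouples, and whether the exponential complexity can be removed in general. Our contributions are the following.

1. For detectable plants with non-redundant sensors, the existence theorem of [6] is made fully explicit (Theorem 1). This covers every detectable single-sensor plant, with Jordan blocks and either sign of channel correlation, and closes the gap in (1). The criterion reveals a resonance through which a mode on the unit circle can destroy MS detectability.
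2. For every detectable plant, we determine the exact requirement that its unstable part places on each individual channel. These requirements together characterize MS detectability of that part if and only if the sensors are non-redundant (Theorem 2).
3. When the plant order and the number of channels are part of the input, deciding existence is PSPACE-hard. For positive definite process noise and a promised cost bound, polynomial space also suffices (Theorem 3).

Section 2 recalls the estimator. Section 3 proves the explicit criterion, and Section 4 treats general sensors. Sections 5 and 6 contain examples and conclusions. The complexity proofs are in the Appendix.

We write $X'$ for the transpose, $X^*$ for the conjugate transpose, $\rho$ for the spectral radius and $\operatorname{spec}$ for the spectrum. Tuples of symmetric matrices are ordered componentwise, and $\langle W,Z\rangle=\sum_S\operatorname{tr}(W_SZ_S)$. A matrix inequality holds *on* a subspace if it holds for the restricted quadratic forms.

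## 2. Optimal Stationary State Estimator

Consider
$$
x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad 1\le i\le m,
$$
with $x(k)\in\mathbb R^n$ and scalar $y_i(k)$. The white noises $w,v$ are independent, with covariances $Q\ge0$ and diagonal $R>0$. Let $C$ have rows $C_i$.

The estimator receives $y_i(k)$ when $\gamma_i(k)=1$. The $\gamma_i$ are independent Markov chains on $\{0,1\}$ with transition matrices
$$
P_i=\begin{bmatrix}1-q_i&q_i\\p_i&1-p_i\end{bmatrix},\qquad 0<p_i,q_i<1.
$$
Put $\pi_i=q_i/(p_i+q_i)$ and $\delta_i=1-p_i-q_i$. Channel $i$ is *memoryless* if $\delta_i=0$.

We index the $N=2^m$ modes by the set $S$ of sensors received. Let $p_{ST}$ and $\mu_S$ be the transition and stationary probabilities of the mode. Let $H_S$ be $C$ with the rows outside $S$ set to zero. The CAREs of [6] are
$$
Y_T=\mathcal R_T(Y):=\sum_Sp_{ST}\big[AY_SA'-K_S(Y)H_SY_SA'+\mu_SQ\big],\tag{2}
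$$
where $K_S(Y)=AY_SH_S'(H_SY_SH_S'+\mu_SR)^{-1}$. For gains $L=(L_S)$, define
$$
\widetilde{\mathcal L}_T(X)=\sum_Sp_{ST}(A+L_SH_S)X_S(A+L_SH_S)'.
$$
The system is *MS detectable* if $\rho(\widetilde{\mathcal L})<1$ for some $L$. A solution $Y\ge0$ of (2) is *MS stabilizing* if this holds for $L=-K(Y)$. In that case $K(Y)$ gives the optimal gains, and the optimal cost is $\sum_S\operatorname{tr}Y_S$.

**Proposition 1** ([6, Theorem 3]). *The CAREs (2) have an MS stabilizing solution if and only if the system is MS detectable and*
$$
\operatorname{rank}[\,\lambda I-A\ \ \ Q\,]=n\qquad\text{for all }|\lambda|=1.\tag{3}
$$

MS detectability implies detectability of $(C,A)$. We assume the latter in Sections 3.2 and 4.1.

## 3. MS Stabilizing Solution

### 3.1 Preliminaries

Write $\mathcal L_T(Z)=\sum_Sp_{ST}AZ_SA'$, with adjoint $\mathcal L_S^*(W)=\sum_Tp_{ST}A'W_TA$. An *obstruction* is a nonzero tuple $Z$ such that
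$$
Z\ge0,\qquad H_SZ_S=0\ \text{ for all }S,\qquad \mathcal L(Z)\ge Z.
$$
The first lemma is a standard elimination and separation argument.

**Lemma 1.** *The following are equivalent.*

- *a) The system is MS detectable.*
- *b) There is $W>0$ with $W_S>\mathcal L_S^*(W)$ on $\ker H_S$ for every $S$.*
- *c) There is no obstruction.*

**Proof.** By [5, Theorem 3.9], $\rho(\widetilde{\mathcal L})<1$ holds if and only if $W>\widetilde{\mathcal L}^*(W)$ for some $W>0$. The same is true with $\widetilde{\mathcal L}$ in place of its adjoint. Restricting to $\ker H_S$ proves a) ⇒ b).

Given b), let $\Pi_S$ be the $W_S$-orthogonal projection onto $\ker H_S$. Since $I-\Pi_S$ vanishes on $\ker H_S$, we have $A\Pi_S=A+L_SH_S$ for some $L_S$. For $x\ne0$,
$$
(\Pi_Sx)'\mathcal L_S^*(W)\Pi_Sx\le(\Pi_Sx)'W_S\Pi_Sx\le x'W_Sx.
$$
The first inequality is strict if $\Pi_Sx\neq0$, and the second is strict otherwise. This proves a).

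Under b), an obstruction would give $0<\langle W-\mathcal L^*W,Z\rangle=\langle W,Z-\mathcal LZ\rangle\le0$. So b) implies c).

If b) fails, the linear space of tuples $\big(W_S,(W_S-\mathcal L_S^*W)|_{\ker H_S}\big)_S$ misses the open cone of positive definite tuples. Separation gives $E,Z\ge0$, not both zero, with $H_SZ_S=0$ and $\langle E,W\rangle+\langle Z,W-\mathcal L^*W\rangle=0$ for all symmetric $W$. Thus $\mathcal LZ-Z=E$, and $Z$ is an obstruction. ∎

**Definition 1.** Let $(c,F)$ be an observable single-output pair whose eigenvalues all satisfy $|\lambda|>1$. The set $\mathcal D(F)$ consists of the $(p,q)\in(0,1)^2$ such that $(1-q)\rho(F)^2<1$ and the Stein equations
$$
F'GF-G=c'c,\qquad D-(1-p-q)F'DF=c'c\tag{4}
$$
have symmetric solutions with
$$
qG>pD.\tag{5}
$$
If $F$ has order zero, put $\mathcal D(F)=(0,1)^2$ and $\det F=1$.

Observable single-output pairs with the same characteristic polynomial are similar. Hence $\mathcal D(F)$ depends only on that polynomial.

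**Lemma 2.** *Such a pair $(c,F)$ is MS detectable over one channel if and only if $(p,q)\in\mathcal D(F)$.*

**Proof.** Index the modes by $0,1$. The invertible substitution $qG=pW_0+qW_1$, $D=W_0-W_1$ turns (4) into
$$
W_0=F'[(1-q)W_0+qW_1]F,\qquad W_1+c'c=F'[pW_0+(1-p)W_1]F,\tag{6}
$$
and gives $qG-pD=(p+q)W_1$. When $(1-q)\rho(F)^2<1$, the first equation means
$$
W_0=q\sum_{k\ge1}(1-q)^{k-1}F'^kW_1F^k.\tag{7}
$$
The second then reads $\Phi(W_1)-W_1=c'c$, where
$$
\Phi(X)=(1-p)F'XF+pq\sum_{k\ge2}(1-q)^{k-2}F'^kXF^k.
$$

*Sufficiency.* By (5) and (7), $W=(W_0,W_1)>0$. An obstruction satisfies $\langle W,\mathcal LZ-Z\rangle=cZ_1c'=0$ by (6), so $\mathcal LZ=Z$. Then $F(Z_0+Z_1)F'=Z_0+Z_1$. Since $F^{-k}\to0$, this forces $Z=0$, a contradiction.

*Necessity.* Take $W$ from Lemma 1 b). The inequality for mode $0$ gives $(1-q)\rho(F)^2<1$, and also (7) with "$\ge$". The inequality for mode $1$ therefore gives $\Phi(W_1)<W_1$ on $\ker c$. By Finsler's lemma, we may scale $W_1$ so that $\Phi(W_1)-W_1<c'c$.

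Write the difference of the two sides as $\sum_jd_j'd_j$ with row vectors $d_j$. By observability, $d_j=c\,g_j(F)$ for real polynomials $g_j$. With $\mathcal G(X)=\sum_jg_j(F)'Xg_j(F)$, we obtain
$$
\Phi(W_1)-W_1=(\mathrm{id}-\mathcal G)(c'c).\tag{8}
$$

Let $Fv=\lambda v$ with $v\neq0$. The coefficients of $\Phi$ are positive and sum to one, so $v^*\Phi(W_1)v>v^*W_1v$. Hence (8) gives $\sum_j|g_j(\lambda)|^2<1$.

Triangularizing $F$ shows that the eigenvalues of $\mathcal G$ have the form $\sum_j\overline{g_j(\lambda)}g_j(\tilde\lambda)$ with $\lambda,\tilde\lambda\in\operatorname{spec}F$. The Cauchy–Schwarz inequality gives $\rho(\mathcal G)<1$. Since $\mathcal G$ commutes with $\Phi$, the matrix
$$
X=\sum_{k\ge0}\mathcal G^k(W_1)\ge W_1>0
$$
solves $\Phi(X)-X=c'c$. Using $X$ as $W_1$ in (7) yields (6), and hence (4) and (5). ∎

**Remark 1.** Put $\delta=1-p-q$. If $F$ has distinct eigenvalues $\lambda_j$, then (4) and (5) say that the Pick-type matrix
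$$
\left[\frac{1-(1-q)\bar\lambda_j\lambda_l}{(\bar\lambda_j\lambda_l-1)(1-\delta\bar\lambda_j\lambda_l)}\right]_{j,l}\tag{9}
$$
is defined and positive definite.

For any $F$ in Definition 1, observability gives $G>0$, and taking determinants in (4) gives $1+cG^{-1}c'=(\det F)^2$. For $\delta=0$, Lemma 2 therefore reduces to the threshold $q>1-(\det F)^{-2}$ of [9]. □

### 3.2 Existence of the MS stabilizing solution

Let $U$ be the spectral subspace of $A$ for $|\lambda|>1$. The *unstable part* of the system is its restriction to $U$. Define the invariant subspaces
$$
\mathcal N_i=\{x\in U:C_iA^kx=0\ \text{for all }k\ge0\},\qquad V_i=U\cap\bigcap_{j\ne i}\mathcal N_j,
$$
and put $A_i=A|_{V_i}$. Thus $V_i$ carries the unstable dynamics seen by sensor $i$ alone. Detectability gives $\bigcap_i\mathcal N_i=0$. Hence each $(C_i|_{V_i},A_i)$ is observable, and the sum of the $V_i$ is direct.

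**Definition 2.** The sensors are *non-redundant* if $U=V_1\oplus\dots\oplus V_m$.

Equivalently, the injection $U\to\bigoplus_iU/\mathcal N_i$ is onto. In other words, the ranks of the $m$ individual observability matrices on $U$ add up to $\dim U$. Modes with $|\lambda|\le1$ may be shared freely.

We use the following *extension principle*. Suppose the sensors outside a set $J$ vanish on an invariant subspace, and $(Z_S)_{S\subset J}$ is an obstruction on that subspace for the channels in $J$. Multiplying $Z_{S\cap J}$ by the stationary probability of $S\setminus J$ under the remaining channels gives an obstruction for all $m$ channels.

Let $O_0=U$ and $O_i=\mathcal N_1\cap\dots\cap\mathcal N_i$. Let $\hat A_i$ be the map induced by $A$ on $O_{i-1}/O_i$. It is observable through $C_i$, and $\hat A_m=A_m$. The sufficiency below combines the decoupling of [6, Theorem 5] with Lemma 2.

**Lemma 3.** *The unstable part is MS detectable if $(p_i,q_i)\in\mathcal D(\hat A_i)$ for all $i$, and only if $(p_i,q_i)\in\mathcal D(A_i)$ for all $i$.*

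**Proof.** Necessity follows from Lemmas 1 and 2 and the extension principle on $V_i$.

For sufficiency, let $Z$ be an obstruction on $U$. Take the first $i$ for which the range of $\sum_SZ_S$ is not contained in $O_i$. Project the $Z_S$ to $O_{i-1}/O_i$, and sum separately over $S\not\ni i$ and $S\ni i$. The result is an obstruction for $\hat A_i$ and channel $i$, contrary to Lemma 2. ∎

The next lemma deals with the remaining modes.

**Lemma 4.**

*(i) Suppose the unstable part is MS detectable and the system is not. Then $Av=\lambda v$ for some $v\ne0$ and $|\lambda|=1$ with the following property. Whenever $C_iv\ne0$, there is $h_i$ with $\delta_iAh_i=\lambda h_i$ and $C_ih_i\ne0$.*

*(ii) Suppose $Av=\lambda v$ with $v\neq0$ and $|\lambda|=1$, and $\lambda\in\delta_i\operatorname{spec}A_i$ whenever $C_iv\ne0$. Then the system is not MS detectable.*

**Proof.** (i) Let $Z$ be an obstruction, and put $E=\mathcal LZ-Z\ge0$. Split the state into $U$ and the complementary spectral subspace. Let $A^0,Z^0,E^0$ be the second diagonal blocks of $A$, $\sum_SZ_S$ and $\sum_SE_S$. Then
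$$
A^0Z^0(A^0)'=Z^0+E^0.
$$
We have $Z^0\ne0$, because there is no obstruction on $U$. Its range $\mathcal X$ satisfies $\mathcal X\subset A^0\mathcal X$, so equality holds. Restrict the system to $U\oplus\mathcal X$, which contains the ranges of all $Z_S$.

Now $Z^0>0$ and $\rho(A^0)\le1$. Taking determinants shows that $E^0=0$ and that all eigenvalues of $A^0$ have modulus one. Choose a nonzero $f=(0,f_0)$ with $A'f=\bar\lambda f$ and $|\lambda|=1$. Since $E_T\ge0$ and $E^0=0$, we have $E_Tf=0$. The vectors $g_S=Z_Sf$ therefore satisfy
$$
\lambda g_T=\sum_Sp_{ST}Ag_S,\qquad H_Sg_S=0.
$$
Put $v=\sum_Sg_S$. Then $Av=\lambda v$, and $v\ne0$ because $f^*v=f_0^*Z^0f_0>0$.

For $v_i=\sum_{S\ni i}g_S$, summing over $T\ni i$ gives $\lambda v_i=q_i\lambda v+\delta_iAv_i$. Also $C_iv_i=0$. Since $q_i=(1-\delta_i)\pi_i$, the vector $h_i=v_i-\pi_iv$ satisfies $\delta_iAh_i=\lambda h_i$ and $C_ih_i=-\pi_iC_iv$.

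(ii) By observability, we can choose $h_i$ in the complexification of $V_i$ with $\delta_iAh_i=\lambda h_i$ and $C_ih_i=C_iv$. Take $h_i=0$ if $C_iv=0$. Set
$$
g_S=v-\sum_i\frac{\mathbf 1_{i\in S}-\pi_i}{1-\pi_i}\,h_i.
$$
Then $H_Sg_S=0$ and $\sum_S\mu_Sg_S=v\ne0$. The identity
$$
\sum_S\mu_Sp_{ST}(\mathbf 1_{i\in S}-\pi_i)=\mu_T\delta_i(\mathbf 1_{i\in T}-\pi_i)
$$
gives $\sum_S(\mu_Sp_{ST}/\mu_T)Ag_S=\lambda g_T$. These weights sum to one. By convexity of $g\mapsto gg^*$, the tuple $Z_S=\mu_S\operatorname{Re}(g_Sg_S^*)$ is an obstruction. ∎

**Theorem 1.** *Let $(C,A)$ be detectable and the sensors non-redundant. The CAREs (2) have an MS stabilizing solution if and only if the following three conditions hold.*

1. *$(p_i,q_i)\in\mathcal D(A_i)$ for $1\le i\le m$.*
2. *For every $|\lambda|=1$,*
$$
\operatorname{rank}\begin{bmatrix}\lambda I-A\\ H_{S(\lambda)}\end{bmatrix}=n,\qquad\text{where } S(\lambda)=\{i:\lambda\notin\delta_i\operatorname{spec}A_i\}.
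$$
3. *$\operatorname{rank}[\,\lambda I-A\ \ \ Q\,]=n$ for every $|\lambda|=1$.*

*If $p_i+q_i\le1$ for all $i$, condition 2 can be omitted.*

**Proof.** By Proposition 1, it suffices to show that conditions 1 and 2 characterize MS detectability. Non-redundancy gives $O_i=\bigoplus_{j>i}V_j$, so $\hat A_i$ is similar to $A_i$. By Lemma 3, condition 1 is equivalent to MS detectability of the unstable part. It is necessary, because an obstruction on $U$ is one for the whole system. Condition 2 is necessary by Lemma 4(ii).

Suppose condition 1 holds but the system is not MS detectable. Take $v,\lambda,h_i$ from Lemma 4(i). If $C_iv\ne0$, then $h_i$ is an eigenvector for the unstable eigenvalue $\lambda/\delta_i$. Its component in $V_i$ is nonzero, since $C_ih_i\ne0$. Hence $i\notin S(\lambda)$. It follows that $H_{S(\lambda)}v=0$, so condition 2 fails.

Finally, suppose $\delta_i\ge0$ and $V_i\ne0$. Condition 1 gives $\delta_i\rho(A_i)<(1-q_i)\rho(A_i)^2<1$, so $i\in S(\lambda)$. If all $\delta_i\ge0$, condition 2 therefore follows from detectability. ∎

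## 4. MS Detectability with General Sensors

### 4.1 When the channels can be decoupled

Non-redundancy is a real restriction when $m\ge2$. The next theorem shows that it is exactly what a channel-by-channel test requires. Let $\Omega\subset((0,1)^2)^m$ be the set of channel parameters for which the unstable part is MS detectable.

**Theorem 2.** *Let $(C,A)$ be detectable.*

1. *Suppose $|\delta_i\lambda|\ne1$ for all $i$ and all $\lambda\in\operatorname{spec}A$, as is the case for memoryless channels. Then the system is MS detectable if and only if the channel parameters lie in $\Omega$.*
2. *The projection of $\Omega$ onto the parameters of channel $i$ is $\mathcal D(A_i)$.*
3. *$\Omega$ is a Cartesian product over the channels if and only if the sensors are non-redundant. If they are redundant, the memoryless part of $\Omega$ is not a product either.*

**Proof.** Part 1 follows from Lemmas 1 and 4(i).

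For part 2, one inclusion is in Lemma 3. For the other, number sensor $i$ last, so that $\hat A_i=A_i$. Take the other channels memoryless with $q_j$ close to one, and apply Lemma 3 and Remark 1.

For part 3, non-redundancy gives $\Omega=\prod_i\mathcal D(A_i)$ as in the proof of Theorem 1. Suppose the sensors are redundant, and put $q_i^c=1-(\det A_i)^{-2}$. By the proof of part 2, it suffices to show that the memoryless channels with $q_i=q_i^c+\varepsilon$ lie outside $\Omega$ for some small $\varepsilon>0$. Assume the contrary.

*A minimal redundant set.* Write $V_J=U\cap\bigcap_{j\notin J}\mathcal N_j$. Choose a minimal $J$ with $V_J\ne V^0:=\bigoplus_{i\in J}V_i$. Minimality gives
$$
\mathcal N_i\cap V_J=V_{J\setminus\{i\}}\subset V^0\qquad(i\in J).\tag{10}
$$
By the extension principle, the system on $V_J$ with the channels in $J$ is MS detectable for all small $\varepsilon$. We work with this system. Let $J_+=\{i\in J:V_i\ne0\}$. Let $\mathbb E$ refer to a random set $S\subset J_+$ that contains each $i$ independently with probability $q_i^c\in(0,1)$.

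For $i\in J_+$, let $X_i$ be the inverse of the solution $G$ of (4) on $V_i$, regarded as a positive semidefinite matrix with range $V_i$. Put $b_i=X_iC_i'/(C_iX_iC_i')^{1/2}$, so that $X_i\ge b_ib_i'$ and $C_i(X_i-b_ib_i')=0$. Inverting the first equation in (4) and using Remark 1 gives
$$
X_i=A(X_i-q_i^cb_ib_i')A',\qquad\text{hence}\qquad X_i=q_i^c\sum_{k\ge0}A^{-k}b_ib_i'(A^{-k})'.
$$
So every invariant subspace containing $b_i$ contains $V_i$. Moreover, $X=\sum_{i\in J_+}X_i$ and $Z_S=X-\sum_{i\in S}b_ib_i'$ satisfy $Z_S\ge0$, $H_SZ_S=0$ and $A(\mathbb EZ_S)A'=X$.

*A limiting Lyapunov function.* Take $W^\varepsilon$ from Lemma 1 b), normalized so that its stationary mean has trace one. Along a subsequence $\varepsilon\to0$, this mean tends to some $\bar W\ge0$ of trace one. Also $W_S^\varepsilon\to W_S\ge0$ for $S\subset J_+$, since these modes have positive limiting probability. The limits satisfy $\bar W\ge\mathbb EW_S$, and $W_S\ge A'\bar WA$ on $\ker H_S$. Consequently
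$$
\operatorname{tr}(\bar WX)\ge\mathbb E\operatorname{tr}(W_SZ_S)+\mathbb E\sum_{i\in S}b_i'W_Sb_i\ge\operatorname{tr}(\bar WX)+\mathbb E\sum_{i\in S}b_i'W_Sb_i.
$$
Thus $W_Sb_i=0$ for $i\in S$. The map $\Pi_S=I-\sum_{i\in S}b_iC_i/(C_ib_i)$ has range in $\ker H_S$, and $W_S=\Pi_S'W_S\Pi_S$. Hence
$$
\bar W\ge\mathbb E\big[(A\Pi_S)'\bar W(A\Pi_S)\big].\tag{11}
$$

*Its kernel is the whole space.* By (11), $\mathcal K=\ker\bar W$ is invariant under every $A\Pi_S$. It is therefore invariant under $A$, $A^{-1}$ and every $\Pi_S$.

By convexity, $\bar A=A\,\mathbb E\Pi_S$ satisfies $\bar A'\bar W\bar A\le\bar W$. So its eigenvalues on $V_J/\mathcal K$ have modulus at most one. On the further quotient $V_J/(\mathcal K+V^0)$ it coincides with $A$, whose eigenvalues have modulus greater than one. Therefore $\mathcal K+V^0=V_J$.

In particular $\mathcal K\not\subset V^0$. By (10) and invariance, $C_i\mathcal K\ne0$ for each $i\in J_+$. Invariance under $\Pi_{\{i\}}$ now gives $b_i\in\mathcal K$, so $V_i\subset\mathcal K$. Thus $\mathcal K=V_J$, contradicting $\operatorname{tr}\bar W=1$. ∎

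### 4.2 Complexity of the existence problem

We now ask whether an efficient exact test of any other kind exists. The input consists of rational $A,C,Q,R,p_i,q_i$, written in binary.

**Theorem 3.**

1. *Deciding whether the CAREs (2) have an MS stabilizing solution is PSPACE-hard. This holds even for $A=aI$, $Q=I$, $R=I$, $m=3n$ and $p_i+q_i\le1$.*
2. *Suppose $Q>0$, and the input includes a binary integer $J_0\ge1$ with the promise that the optimal cost is at most $J_0$ whenever the solution exists. This promise problem is PSPACE-complete.*

**Proof.** See the Appendix. ∎

**Remark 2.** Unless P = PSPACE, no polynomial-time criterion extends Theorem 1 to all plants. Nor can the $2^m$ LMIs of [6] be replaced by an equivalent LMI system constructed in polynomial time, unless LMI feasibility is itself PSPACE-hard.

The hard instances have growing order, probabilities exponentially close to $0$ or $1$, and finely tuned parameters. No hardness is claimed for fixed $n$ or for coarse approximation. Membership in PSPACE is proved only under the assumptions of part 2. □

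## 5. Examples

Both examples have $m=1$, $C=[1\ \ 1]$ and $Q=I$.

### 5.1 An exact critical curve

Let $A=\operatorname{diag}(\sqrt2,-\sqrt2)$. The sufficient condition in (1) is $\min\{q,1-p\}>3/4$, and the necessary one is $q>1/2$.

For $q>1/2$, the entries of (9) are $1/(f(\pm2)-1)$, where $f(z)=(1-p)z+pqz^2/(1-(1-q)z)$. Since $f(2)>\max\{1,f(-2)\}$, positivity means $f(2)+f(-2)<2$. So the MS stabilizing solution exists exactly when
$$
pq+(1-q)^2<1/4.
$$
At $q=0.6$, where (1) is inconclusive for every $p$, the condition is $p<0.15$.

### 5.2 Resonance with an integrator

Let $A=\operatorname{diag}(-2,1)$ and $q=0.9$. Then $A_1=-2$, and condition 1 of Theorem 1 holds for every $p$. Condition 2 fails exactly when $-2(1-p-q)=1$. The MS stabilizing solution therefore exists for every $p\in(0,1)$ except $p=0.6$. Modes on the unit circle cannot, in general, be discarded when testing MS detectability.

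## 6. Conclusion

For detectable plants with non-redundant sensors, existence of the MS stabilizing solution is decided by $2m$ Stein equations together with spectral, positivity and rank tests. These are exactly the detectable plants whose unstable part admits an exact channel-by-channel test. The general problem is PSPACE-hard, and it is PSPACE-complete for $Q>0$ under a promised cost bound. The complexity for fixed plant order, and membership in PSPACE without the promise, are not settled here.

## Appendix. Proof of Theorem 3

Symbols introduced here are local. We write $2^{\rm poly}$ for a bound of the form $2^{P(L)}$, where $L$ is the input length and $P$ is a fixed polynomial that may change from line to line.

### A. Hardness

Let $\mathcal S\subset\{0,1\}^r$ be the solution set of a 3-CNF formula. Join two solutions when they differ in one bit. Deciding whether given distinct $\sigma_0,\sigma_1\in\mathcal S$ are connected is PSPACE-complete [10, Theorem 2.9].

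We construct a system that is MS detectable, with cost at most $2^{\rm poly}$, if they are connected, and is not MS detectable otherwise. By Proposition 1, this proves both hardness claims.

Two earlier ideas enter the construction. Encoding subset sums by a Vandermonde-type matrix goes back to Khachiyan [11]. Fefferman and Lin [12] used exponentially precise eigenvalues to capture PSPACE.

**Step 1: the sensors.** Take an AND/NOT circuit that evaluates the formula at $\sigma$ and at its $r$ neighbours, and tests $\sigma=\sigma_0$ and $\sigma=\sigma_1$. Make these outputs distinct wires, and let every input feed a NOT gate.

Give each wire a $0/1$ variable. Encode $g=\neg u$ by $u+g=1$, and $g=u\wedge v$ by $u+v=2g+h$ with a new $0/1$ variable $h$. Require the formula to be true at $\sigma$. Adding these equations with successive powers of a large base as weights gives one equivalent equation
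$$
\sum_{j=1}^n\ell_j\xi_j=\ell_0,
$$
with nonzero integers $\ell_1,\dots,\ell_n$ and $n\ge3$. Its $0/1$ solutions $\xi(\sigma)$ correspond bijectively to $\sigma\in\mathcal S$, with $\xi_j(\sigma)=\sigma_j$ for $j\le r$. The output wires provide coefficients $c_j\in[-1,1]$ such that
$$
\sum_jc_j\xi_j(\sigma)=-\deg\sigma-\mathbf 1_{\sigma=\sigma_0}+2^{-n}\mathbf 1_{\sigma=\sigma_1}.\tag{12}
$$

Define $2n$ distinct nodes and a target by
$$
t_{j,b}=3^{j-1}+3^nb\,\ell_j\quad(b=0,1),\qquad t_*=\sum_{j=1}^n3^{j-1}+3^n\ell_0.
$$
Reduction modulo $3^n$ shows that a set of nodes sums to $t_*$ exactly when it is $\{t_{j,\xi_j(\sigma)}\}_j$ for some $\sigma\in\mathcal S$. Put $k_\sigma(t)=\prod_j(t-t_{j,\xi_j(\sigma)})$.

Choose distinct integer nodes $s_1,\dots,s_{n-1}>|t_*|+\sum|t_{j,b}|$ at which $k_{\sigma_0}\ne k_{\sigma_1}$. They can be found among $2n$ consecutive integers. No set of nodes containing an $s_j$ sums to $t_*$.

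The state space consists of the polynomials
$$
\varphi(t)=x\,(t^n-t_*t^{n-1})+z(t),\qquad x\in\mathbb R,\quad \deg z\le n-2,
$$
with coordinates $(x,\varphi(s_1),\dots,\varphi(s_{n-1}))$. It contains every $k_\sigma$, with $x=1$. Let $e_j$ be the unit vector of the coordinate $\varphi(s_j)$. One sensor measures $x$, and the other $3n-1$ sensors evaluate $\varphi$ at the nodes.

**Step 2: the channels.** Choose an integer $B\le2^{\rm poly}$ that bounds all $\|k_\sigma\|$ and $\|k_\sigma-k_\varsigma\|$. Set
$$
\kappa=\frac{16^{-n}}8,\qquad \Delta=4^n\kappa^2=\frac{4^{-n}\kappa}8,\qquad \Lambda=\frac{4B^2}{\kappa^n\Delta},
$$
$$
\frac1{2\eta}=B^2+8\Lambda\kappa^{-2n},\qquad \tau=(1-2\eta)(1+4\Delta),\qquad y=(3N/\eta)^2.
$$
Note that $\eta\le\Delta\le1/8$. Parametrize channel $i$ by $\kappa_i\in\{\kappa,1\}$ and $u_i>0$ through
$$
q_i=\frac{\kappa_iu_i}{1+\kappa_iu_i},\qquad p_i=\frac{\kappa_i}{\kappa_i+u_i}.
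$$
Then $p_i+q_i\le1$. Call $w_i=(1-p_i)/(1-q_i)$ the *weight* of the channel.

At the nodes $t_{j,0}$ with $j\le r$, take $\kappa_i=\kappa$ and $u_i=y^n/\kappa$. Their common weight $w$ is at least $y^n$. For all other channels take $\kappa_i=1$, so that $w_i=u_i$, and assign the weights as follows.

| Sensor | $t_{j,0}$ | $t_{j,1}$ | $s_j$ | $x$ |
|---|---|---|---|---|
| Weight | $w$ | $w(1+\kappa c_j)$ | $wy$ | $\tau w^2y^{2-n}$ |

Let $Q=I$, $R=I$ and $A=aI$. Choose the rational number $a$ so that $\beta=a^2w^n\prod_i(1-q_i)$ satisfies $1\le(1+4\Delta)\beta\le1+\eta$. Then $1/2\le\beta\le1$ and $1-2\eta\le\beta\tau\le1-\eta$. All these data can be computed in polynomial time.

The transition probabilities factor as $p_{ST}=d_S\,\kappa_{ST}\prod_{i\in T}u_i$, where
$$
d_S=\prod_{i\in S}(\kappa_i+u_i)^{-1}\prod_{i\notin S}(1+\kappa_iu_i)^{-1},\qquad \kappa_{ST}=\prod_{i\in S\triangle T}\kappa_i\in[\kappa^n,1].
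$$
With $X_S=d_SZ_S$ and $\omega_T=w^{-n}\prod_{i\in T}w_i$, the inequality $Z\le\mathcal L(Z)$ becomes
$$
X_T\le\beta\omega_T\sum_S\kappa_{ST}X_S.\tag{13}
$$

The modes with $\ker H_T\ne0$ are of three types.

- *Solution modes* $T=\{t_{j,\xi_j(\sigma)}\}_j$, which we denote by $\sigma$. The kernel is spanned by $k_\sigma$, and $\omega_\sigma=\prod_j(1+\kappa c_j\xi_j(\sigma))\in[1/2,2]$.
- *Anchor modes*, consisting of the sensor $x$ and all $s_l$ except one $s_j$. The kernel is spanned by $e_j$, and $\omega_T=\tau$. Between two anchors, $\kappa_{ST}=1$.
- *Minor modes*, which are all the others. They satisfy $\omega_T\le4/y$.

To check the last bound, note that a nonzero $\varphi$ with $n$ zeros has root sum $t_*$. A minor mode without the sensor $x$ therefore has at most $n-1$ nodes, and $\omega_T\le(wy)^{n-1}/w^n\le1/y$. A minor mode with that sensor has at most $n-2$ nodes, of which at most $n-3$ are among the $s_j$. Hence $\omega_T\le2\tau/y$.

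**Step 3: a spectral gap.** Let $M=[\sqrt{\omega_\sigma\omega_\varsigma}\,\kappa_{\sigma\varsigma}]_{\sigma,\varsigma\in\mathcal S}$. Here $\kappa_{\sigma\varsigma}$ is $\kappa$ raised to the Hamming distance. By (12), $M=I+\kappa M_1+M_2$, where
$$
f'M_1f=-\sum_{\text{edges }\{\sigma,\varsigma\}}(f_\sigma-f_\varsigma)^2-f_{\sigma_0}^2+2^{-n}f_{\sigma_1}^2.
$$
The entries of $M_2$ have modulus at most $2^n\kappa^2$, so $\|M_2\|\le\Delta$.

If $\sigma_0$ and $\sigma_1$ are connected, Cauchy–Schwarz along a simple path gives $M_1\le0$. Hence $\rho(M)\le1+\Delta$. Otherwise, the indicator of the component of $\sigma_1$ gives $\lambda_{\max}(M_1)\ge4^{-n}$. Since also $M_1\le I$, we then have $1+7\Delta\le\rho(M)\le2$.

**Step 4: the disconnected case.** We use the following consequence of Cauchy–Schwarz, for positive $\theta,\theta_l$:
$$
h=\sum_l\alpha_lh_l\ \text{ and }\ \theta\sum_l\frac{\alpha_l^2}{\theta_l}\le1\quad\Longrightarrow\quad\theta hh'\le\sum_l\theta_lh_lh_l'.\tag{14}
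$$
Let $\rho=\rho(M)$. By the Perron–Frobenius theorem, there is a positive probability vector $v$ with $\rho v_\sigma=\omega_\sigma\sum_\varsigma\kappa_{\sigma\varsigma}v_\varsigma$. In particular $v_\sigma\ge\kappa^n/4$.

Put $X_\sigma=v_\sigma k_\sigma k_\sigma'$ at solution modes, $X_T=\Lambda e_je_j'$ at the $j$th anchor, and $X_T=0$ elsewhere. We verify (13).

At a solution mode $\sigma$, the numbers $\alpha_\varsigma=\omega_\sigma\kappa_{\sigma\varsigma}v_\varsigma/(\rho v_\sigma)$ sum to one. So $k_\sigma-\sum_\varsigma\alpha_\varsigma k_\varsigma$ lies in the span of the $e_j$ and has norm at most $B$. Each $e_je_j'$ occurs on the right of (13) with coefficient at least $\kappa^n\Lambda/4$. The quantity to be bounded in (14) is therefore at most
$$
\frac1{\beta\rho}+\frac{4B^2}{\kappa^n\Lambda}\le\frac1{1+2\Delta}+\Delta\le1.
$$

At the $j$th anchor, let $h$ be $k_{\sigma_0}-k_{\sigma_1}$ divided by its value at $s_j$, which is a nonzero integer. Write $e_j=2\eta h+(e_j-2\eta h)$. The first term is a combination of $k_{\sigma_0}$ and $k_{\sigma_1}$ with coefficients of modulus at most $2\eta$. The second lies in the span of the $e_l$ and has squared norm at most $1-4\eta+4\eta^2B^2$. The quantity in (14) is at most
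$$
\frac{1-4\eta+4\eta^2(B^2+8\Lambda\kappa^{-2n})}{\beta\tau}=\frac{1-2\eta}{\beta\tau}\le1.
$$
Thus $Z_S=X_S/d_S$ is an obstruction.

**Step 5: the connected case.** Suppose $X\ge0$, $H_TX_T=0$, and (13) holds with $\varepsilon I$ added on the right, where $\varepsilon\ge0$. We claim that
$$
\max_T\|X_T\|\le2^{\rm poly}\varepsilon.\tag{15}
$$

Let $x_T$ be the first diagonal entry of $X_T$. It vanishes except at solution and minor modes. On these modes, the symmetric matrix $[\beta\sqrt{\omega_S\omega_T}\,\kappa_{ST}]$ has norm at most
$$
\beta\Big(\rho(M)+\frac{3N}{\sqrt y}\Big)\le\frac{(1+\Delta)(1+2\Delta)}{1+4\Delta}\le1-\frac\Delta2.
$$
Applying this bound to the nonnegative vector $(x_T/\sqrt{\omega_T})$ gives $x_T\le2^{\rm poly}\varepsilon$. Hence $X_\sigma=x_\sigma k_\sigma k_\sigma'$ has trace at most $2^{\rm poly}\varepsilon$.

Let $\zeta_1$ and $\zeta_2$ be the total traces at the anchor modes and the minor modes. Sum the $e_j$ diagonal entry of the $j$th anchor inequality over $j$, and sum the traces of the minor inequalities. This gives
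$$
\zeta_1\le(1-\eta)(\zeta_1+\zeta_2)+2^{\rm poly}\varepsilon,\qquad \zeta_2\le\frac{4N}y(\zeta_1+\zeta_2)+2^{\rm poly}\varepsilon.
$$
Since $4N/y\le\eta/2$, (15) follows. Taking $\varepsilon=0$ shows that there is no obstruction, so the MS stabilizing solution $Y$ exists.

To bound its cost, put $Z_S=Y_S-Y_SH_S'(H_SY_SH_S'+\mu_SI)^{-1}H_SY_S$. Then
$$
0\le Z_T\le Y_T=\mathcal L_T(Z)+\mu_TI,\qquad H_SZ_SH_S'\le I.
$$
Let $\zeta=\max_S\|Z_S\|$ and $\Pi_S=I-H_S^\dagger H_S$. The pseudoinverse of the rational matrix $H_S$ has norm at most $2^{\rm poly}$. Hence $\|Z_S^{1/2}(I-\Pi_S)\|\le2^{\rm poly}$, and so $\|Z_S-\Pi_SZ_S\Pi_S\|\le2^{\rm poly}\sqrt\zeta$.

Thus (15) applies to $X_S=d_S\Pi_SZ_S\Pi_S$ with $\varepsilon=2^{\rm poly}(1+\sqrt\zeta)$. It yields $\zeta\le2^{\rm poly}(1+\sqrt\zeta)$. So $\zeta$ and $\sum_T\operatorname{tr}Y_T$ are at most $2^{\rm poly}$. ∎

### B. Membership in PSPACE under the promise

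**Step 1: a damped equation.** Choose a rational $\nu\in(0,1]$ of polynomial length with $\mu_TQ\ge\nu I$ for all $T$. Put
$$
s=\frac{\nu}{20J_0^2},\qquad \psi(X)=(sI+X)(I+sX)^{-1},
$$
with $\psi$ applied componentwise. Step 2 constructs $\hat Y>0$ with $\hat Y=\psi(\mathcal R(\hat Y))$. We first show that $\hat J=\sum_T\operatorname{tr}\hat Y_T$ decides the problem.

For any gains $L$ and any $X\ge0$, completing the square gives
$$
\mathcal R(X)\le\widetilde{\mathcal L}(X)+\mathcal Q,\qquad \mathcal Q_T=\sum_Sp_{ST}\mu_S(Q+L_SRL_S')\ge\nu I.
$$
Equality holds in the first inequality for $L=-K(X)$.

Suppose the MS stabilizing solution $Y$ exists, and take $L=-K(Y)$. Then $\hat Y\le\mathcal R(\hat Y)+sI\le\widetilde{\mathcal L}(\hat Y)+2\mathcal Q$. Iterating gives $\hat Y\le2Y$, so $\hat J\le2J_0$.

Conversely, if $\hat J\le3J_0$, then
$$
\mathcal R(\hat Y)=(\hat Y-sI)(I-s\hat Y)^{-1}\le\hat Y+18sJ_0^2I<\hat Y+\nu I.
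$$
With $L=-K(\hat Y)$, this gives $\widetilde{\mathcal L}(\hat Y)<\hat Y$. The system is then MS detectable, and $Y$ exists by Proposition 1. It therefore suffices to compute $\hat J$ within $J_0/4$.

**Step 2: a power series.** Write
$$
\mathcal R_T(X)=\sum_Sp_{ST}A\big(X_S^{-1}+H_S'(\mu_SR)^{-1}H_S\big)^{-1}A'+\mu_TQ.
$$
This map is holomorphic on the set of complex tuples with $X_S+X_S^*>0$, and it preserves that set. The Cayley involution $\mathcal C(X)=(I-X)(I+X)^{-1}$ identifies the set with the open unit ball of the norm $\max_S\|X_S\|$. Hence $g=\mathcal C\circ\mathcal R\circ\mathcal C$ is a holomorphic self-map of the ball.

By the Earle–Hamilton theorem [13], a holomorphic map of the ball into a smaller concentric ball has a unique fixed point, to which all iterates converge. So $\Xi=zg(\Xi)$ has a unique solution $\Xi(z)$ for $|z|<1$, and $\|\Xi(z)\|\le|z|$. Iterating from zero shows that $\Xi(z)$ is real symmetric for real $z$. By Vitali's theorem it is holomorphic in $z$. Thus
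$$
\Xi(z)=\sum_{k\ge1}\Xi_kz^k,\qquad\|\Xi_k\|\le1.
$$
For $z_0=(1-s)/(1+s)$ we have $\mathcal C\circ\psi=z_0\mathcal C$. We may therefore take $\hat Y=\mathcal C(\Xi(z_0))$. Since $1-z_0\ge s$, the first $2^{\rm poly}$ terms of the series give $\hat J$ to the required accuracy.

**Step 3: the computation.** The entries of $g$ are ratios of integer polynomials. They have a common denominator whose constant term $d\ne0$ has at most $2^{\rm poly}$ bits. The Taylor coefficients of $g$ of order $j$ thus have denominators dividing $d^{j+1}$. Induction in $\Xi=zg(\Xi)$ shows that $d^{2k-1}\Xi_k$ is integral. All required coefficients therefore have at most $2^{\rm poly}$ bits.

We compute them by Newton's iteration for power series, as in [14]. If $\Xi$ is correct modulo $z^l$, then
$$
\Xi-\big(I-z\,Dg(\Xi)\big)^{-1}\big(\Xi-zg(\Xi)\big)
$$
is correct modulo $z^{2l}$. Starting from $\Xi=0$ and $l=1$, polynomially many steps suffice.

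Each step consists of a bounded number of rounds of sums, products and inverses of matrices over $\mathbb Q[z]/(z^{2l})$. These are operations on rational block Toeplitz matrices of total length $2^{\rm poly}$. Rational matrix sums, products and inverses can be computed in space polylogarithmic in their input length [15], [16]. Each step therefore uses polynomial space, and so does the final evaluation of $\hat J$.

We compose the steps by recomputing each intermediate bit when it is requested. Their space bounds add, so the total space is polynomial. ∎
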